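# Subagent Hierarchies Do Not Bottom Out Away from the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Kondor and Ngo model an agent as a probability distribution and study when it is a logarithmic pool of subagents who all gain by joining. Call an agent *composite* if it is such a pool, and an *atom* otherwise. We ask whether composite agents are ultimately made of atoms. If members may compensate one another, the answer is yes: on $m$ outcomes, one pool of at most $m$ atoms suffices. Under unanimity, the answer is no outside a bounded ball. A composite agent assembled from atoms by a finite hierarchy of unanimous pools has centered logits whose Euclidean norm is at most an absolute constant. Its relative entropy from uniform is therefore $O(1/m)$, whatever the depth, branching and weights of the hierarchy. Every other composite agent is *bottomless*: however it is split and split again, some leaf remains composite. This includes every agent that gives two outcomes probability below $c/m$, for an absolute constant $c>0$.

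## 1 Introduction

Suppose that we set out to take a language model apart. We express its predictive distribution as a coalition of personas, each of which does better inside the coalition than alone. A persona is itself a distribution, so we ask whether it too is a coalition, and split it if it is. We would like this process to end with a finite inventory of elementary drives. Can it?

The framework of Lee, Kondor and Ngo (2025), henceforth LKN, makes the question precise. An agent values outcomes by its own log probabilities, and coalitions form by logarithmic pooling. LKN show that strictly unanimous coalitions exist, that their pools form an open set, and that the uniform distribution is not such a pool. Their theory thus contains both divisible and indivisible agents. They do not ask whether the former are generated by the latter.

There is reason to expect that they are. Every beneficial split raises entropy, and entropy is bounded. Indivisible agents also turn out to be plentiful. We prove that, outside a ball whose radius does not depend on the vocabulary size, no choice of splits ever completes the inventory.

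### 1.1 Summary of Contributions

- **Atomism with side payments:** Every composite agent is a pool of at most $m$ atoms with positive total gain. Atoms can approach the total gain of any other decomposition (Theorem 5).
- **Failure of atomism under unanimity:** Finite unanimous hierarchies of atoms reach only composite agents in a ball of absolute radius in logit space (Theorem 6).
- **Prevalence:** Bottomless agents exist for every $m\ge3$ and fill all but an exponentially small fraction of the simplex (Corollary 7).

Appendix A discusses earlier work. Appendices B–E contain the proofs.

## 2 Modeling Setup

Let $\mathcal O$ have $m\ge3$ elements. An *agent* is a strictly positive distribution on $\mathcal O$, and $U$ is the uniform agent. For $y\in\mathbb R^{\mathcal O}$, write $P_y\propto e^y$. We use natural logarithms, the unweighted Euclidean norm $\|\cdot\|$, the all-ones vector $\mathbf 1$, and the indicator $\mathbf 1_a$ of an outcome $a$.

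The *pool* of $Q_1,\dots,Q_n$, with positive weights $\beta_j$ summing to one, is $P\propto\prod_jQ_j^{\beta_j}$. Following LKN, the *welfare gap* of $Q$ in $P$ is
$$\Delta_Q(P)=\mathbb E_P[\log Q]-\mathbb E_Q[\log Q].$$
The *total gain* of a pool is $\sum_j\beta_j\Delta_{Q_j}(P)$.

**Definition 1 (Atoms).** An agent $P$ is *composite* if it is a pool of agents $Q_j$ with $\Delta_{Q_j}(P)>0$ for all $j$. Otherwise it is an *atom*.

The composite agents form LKN's set $\mathcal U_{\rm strict}$.

**Definition 2 (Hierarchies).** A *hierarchy* is a finite rooted tree of agents in which every internal node $P$ is a pool of its children, and each child $Q$ satisfies $Q\ne P$ and $\Delta_Q(P)\ge0$. It is *complete* if it has an internal node and all its leaves are atoms. A composite agent is *bottomless* if it is the root of no complete hierarchy.

Repeated strictly unanimous splitting always produces a hierarchy. Allowing ties only strengthens our impossibility result.

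## 3 A Notion of Atomic Agency

We describe an agent by its *profile* and its *severity*:
$$x^Q=\log Q+H(Q)\mathbf 1,\qquad T(Q)=-\min_o x^Q_o .$$
Severity is the amount by which the largest surprisal exceeds the entropy. Atoms of every severity exist.

**Proposition 3 (Two families of atoms).** Every agent of severity at most $1$ is an atom. So is $P_{-s\mathbf 1_a}$, for every outcome $a$ and every $s>0$.

Severe atoms must closely resemble the second family. Write $x_{-a}$ for $x$ with coordinate $a$ deleted.

**Proposition 4 (Shape of severe atoms).** Let $Q$ be an atom with profile $x$, and suppose $x_a=-T<-2$. Then:

(a) $x_i\ge-2$ for all $i\ne a$.

(b) If $T\ge10$, then $\|x_{-a}\|\le3T^2e^{-T}$ and
$$\tfrac12(1+T)e^{-T}\le e^{H(Q)}-(m-1)\le(1+T)e^{-T}.$$

(c) For every $T>2$, $\|x_{-a}\|$ is at most an absolute constant.

These simple agents suffice when only total welfare matters.

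**Theorem 5 (Atomism with side payments).** Suppose that $P$ is a pool with total gain $\gamma>0$, as every composite agent is. For each $\gamma'\in[0,\gamma)$, $P$ is a pool of at most $m$ atoms with total gain greater than $\gamma'$.

**Interpretation.** A severe atom nearly vetoes one outcome and is almost indifferent among the rest. The proof of Theorem 5 uses one mild atom for the likely outcomes and one vetoing atom for each unlikely outcome. Transfers with weighted sum zero can then leave every member better off. Without transfers, the vetoing atoms need not agree to join.

## 4 Recursing Toward Atoms

One might hope to replace transfers by intermediate coalitions, since each atom then needs to accept only its immediate parent. Our main result limits what any such arrangement can build.

**Theorem 6 (No atomic foundation).** There are absolute constants $L_0,R_0,C_0$ such that, for every $m$ and every complete hierarchy:

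(a) every leaf has severity at most $L_0$;

(b) the root $P$ satisfies
$$\min_{c\in\mathbb R}\|\log P-c\mathbf 1\|\le R_0,\qquad \mathrm{KL}(P\|U)\le C_0/m.$$

In particular, a composite agent violating either bound in (b) is bottomless.

The proof selects, among the severe leaves, a leaf $Q$ of least entropy. Its indivisibility yields a hyperplane through $x^Q$ with all the relevant leaf profiles on one side. Its willingness to join its parent pushes their average to the other side. The two effects agree to first order. At severity $L$, the second-order term that forces a contradiction exceeds the error by a factor of order $L$.

**Corollary 7 (Bottomless agents are typical).** There are absolute constants $c>0$ and $m_0$ such that:

(a) an agent giving two outcomes probability below $c/m$ is bottomless;

(b) for $m\ge m_0$, an agent with $H(P)\le\log m-3$ is bottomless;

(c) a uniformly random point of the simplex is bottomless with probability $1-e^{-\Omega(m)}$.

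Part (b) covers sufficiently long outputs of any strictly positive sequence model whose entropy per token stays a fixed amount below the maximum.

Bottomlessness is also inherited. Every strictly unanimous decomposition of a bottomless agent has a bottomless member, since otherwise we could attach complete hierarchies to its composite members. A procedure that keeps splitting composite leaves therefore never halts, whatever choices it makes.

**Scope of the result.** We have not computed the constants, and we make no numerical claim about any trained model. The theorem concerns exact indivisibility. LKN's identity $H(Q)-H(P)=\Delta_Q(P)+\mathrm{KL}(P\|Q)$ shows that the gains along an infinite lineage are summable. Demanding a fixed minimum gain would stop the process, but at agents that may still be composite. Finally, we do not decide whether complete hierarchies exist inside the ball. This is equivalent to asking whether any strictly unanimous group consists entirely of atoms.

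## 5 Conclusion

Indivisible agents generate every composite agent in one step when members can compensate one another. When each member must benefit on its own, they generate no composite agent outside a bounded ball, in any finite number of steps. A finite subagent description of a typical distribution therefore needs a stopping rule other than indivisibility.

## Impact Statement

This work is theoretical. It identifies a limit on one proposed way of describing neural models, and introduces no system or dataset.

## Appendix A: Extended Introduction

**Related Work.** The closest work is LKN, from which we take the model and the notion of strict unanimous decomposability. They show that an agent can be factored into arbitrarily many distinct subagents when welfare is ignored. They also show that a member's gain from a pool need not pass to its own subagents. Neither result addresses termination when welfare is required at each step. Ren, Lee and Kondor (2026) measure the welfare gap for decompositions of trained transformers. Their elementary components are fixed by the architecture, whereas ours are defined by indivisibility.

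Garrabrant et al. (2021) and Jørgensen et al. (2026) formalize subagents and collective agents in other models. Genest and Zidek (1986) survey opinion pooling. The welfare test in Theorem 5 is a weighted form of the compensation criterion of Kaldor (1939).

We use one standard theorem (Rockafellar, 1970, §28). Consider maximizing a concave function over a convex set, subject to finitely many convex inequalities that all hold strictly at an interior point. If the maximum is attained at $w$, there are nonnegative multipliers for which $w$ maximizes the Lagrangian over that set, with the same value.

## Appendix B: Profiles and Tangent Lines

Put
$$\phi(s)=se^s,\qquad F(y)=\sum_o\phi(y_o),\qquad \psi_s(t)=\phi(s+t)-\phi(s)-\phi'(s)t .$$
Since $\mathbb E_Q[x^Q]=0$ and $\sum_oe^{x^Q_o}=e^{H(Q)}$, we have
$$\Delta_Q(P)=\mathbb E_P[x^Q],\qquad F(x^Q+c\mathbf 1)=c\,e^{c+H(Q)}.\tag{1}$$
Thus profiles are exactly the zeros of $F$. If $F(y)<0$, the profile of $P_y$ is $y+c\mathbf 1$ with $c>0$.

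If $P$ is a pool with total gain $\gamma$, then
$$\sum_j\beta_jx^{Q_j}=x^P+\gamma\mathbf 1.\tag{2}$$
Indeed, the two sides differ by a constant and have the same $P$-expectation.

The function $\phi$ is strictly concave on $(-\infty,-2]$ and strictly convex on $[-2,\infty)$. Its minimum is $\phi(-1)=-1/e$, and $\phi''\ge1/e$ on $[-1,\infty)$. Write $\tilde u=\max(u,-1)$, coordinatewise for vectors. It follows that
$$\psi_s(u-s)\ge\tfrac1{2e}(\tilde u-s)^2\ge0\qquad(s\ge-1,\ u\in\mathbb R).\tag{3}$$

Given a profile $x$, define the linear functionals
$$D(d)=\sum_oe^{x_o}d_o,\qquad \ell(d)=\sum_o\phi(x_o)d_o .$$
Then $D(x)=\ell(\mathbf 1)=0$, and
$$F(x+d)=\ell(d)+D(d)+\sum_o\psi_{x_o}(d_o).\tag{4}$$

The following auxiliary test uses LKN's formula for the derivative of the welfare gap under a tilt.

**Lemma 8 (A test for compositeness).** Let $x=x^Q\ne0$. If some $d$ satisfies $F(x+d)<0$, $D(d)\ge0$ and $\ell(d)\ge0$, then $Q$ is composite.

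*Proof.* Since $\ell(x)>0=D(x)$, adding a small multiple of $x$ to $d$ lets us assume $\ell(d)>0$. By (1), the gap of $P_{x+d}$ in $Q$ exceeds $\mathbb E_Q[d]\ge0$. The gap of $P_{x-td}$ is
$$\sum_o\bigl(Q(o)-P_{x-td}(o)\bigr)(x_o-td_o)=te^{-H(Q)}\ell(d)+O(t^2),$$
which is positive for small $t>0$. These two agents pool to $Q$ with weights proportional to $t$ and $1$. ∎

## Appendix C: Properties of Atoms

**Proof of Proposition 3.** The function $u\mapsto\phi(\tilde u)$ is convex and at most $\phi$. By (2), every pool $P$ with total gain $\gamma$ therefore satisfies
$$F(\tilde z)\le0,\qquad z=x^P+\gamma\mathbf 1.\tag{5}$$
If $x^P\ge-1$ and $\gamma>0$, then $\tilde z=z$, and (5) contradicts (1). This proves the first claim.

Now let $Q=P_{-s\mathbf 1_a}$. The functional $\frac1{m-1}\sum_{i\ne a}y_i-y_a$ is linear and vanishes on constants. In any decomposition of $Q$, it therefore takes a value $t\ge s$ at the profile of some member $R$.

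Set $y=x^R-\Delta_R(Q)\mathbf 1$. Since $\mathbb E_Q[y]=0$, the mean of $y_{-a}$ is $c=tQ(a)>0$. Applying (3) at $c$ gives $F(y)\ge F(c\mathbf 1-t\mathbf 1_a)$. The latter has the sign of
$$c-tP_{-t\mathbf 1_a}(a)=t\bigl(Q(a)-P_{-t\mathbf 1_a}(a)\bigr)\ge0.$$
By (1), $\Delta_R(Q)\le0$. ∎

**Proof of Proposition 4.**

*(a)* Suppose also $x_b<-2$ for some $b\ne a$. Choose a nonzero $k$ supported on $\{a,b\}$ with $\ell(k)=0$, and put $d=k-\mathbb E_Q[k]\mathbf 1$. Then $D(d)=\ell(d)=0$, and
$$\mathbb E_Q[(x+2)d^2]=\mathbb E_Q[(x+2)k^2]-2(\mathbb E_Q[k])^2<0.$$
Thus $F(x+td)<0$ for small $t\ne0$, contradicting Lemma 8.

*(b)* Put $\delta=T^2e^{-T}<0.005$ and $S=\sum_{i\ne a}e^{x_i}x_i^2$. Suppose $S\ge6\delta^2$. Set $\lambda=\delta/S$, $d_a=T-1$, and $d_i=\lambda x_i$ for $i\ne a$. Because $\sum_{i\ne a}\phi(x_i)=\delta/T$, we have $D(d)>0$ and $\ell(d)=\delta/T>0$.

For every $i\ne a$ we have $\lambda x_i\le\delta/\sqrt S\le1/\sqrt6$, so $x_i(e^{\lambda x_i}-1)\le1.6\lambda x_i^2$. Consequently
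$$F(x+d)\le-\tfrac1e+(1+\lambda)(\delta/T+1.6\delta)\le-\tfrac1e+1.7\bigl(\delta+\tfrac16\bigr)<0.$$
This contradicts Lemma 8, so $S<6\delta^2$. By (a), $|x_i|\le e\sqrt S<0.04$ for $i\ne a$. Hence $\|x_{-a}\|^2\le e^{0.04}S\le9\delta^2$.

For the entropy, put $g(s)=(1-s)e^s$. Every profile satisfies
$$e^{H(Q)}=\sum_og(x_o).\tag{6}$$
We have $1-s^2\le g(s)\le1$ for $s\le1$, and $9\delta^2\le\frac12g(-T)$ for $T\ge10$. The stated bounds follow.

*(c)* By (b), we may assume $2<T<10$. Now put $S=\sum_oe^{x_o}x_o^2$, $Z=e^{H(Q)}$ and $M=3+\|x\|_\infty$. Define
$$r=e^{-T}(\mathbf 1/Z-Tx/S),\qquad d=r-\mathbf 1_a,\qquad \eta=M(1/Z+1/S).$$
Then $D(d)=\ell(d)=0$, $\|r\|_\infty\le\eta$, and $\sum_oe^{x_o}r_o^2\le1/Z+1/S$.

All coordinates of $x$ lie in $[-10,\log Z]$. Thus $M=O(1+\log Z)$, $M=O(1+\sqrt S)$ and $S\le M^2Z$. These bounds show that $\eta\to0$ as $S\to\infty$, uniformly in $m$.

For $\eta\le1$, Taylor's theorem and (4) give $F(x+d)\le\psi_{-T}(r_a-1)+2\eta$. By strict concavity, $\psi_{-T}(-1)$ is negative and bounded away from zero for $T\in[2,10]$. Lemma 8 therefore forces $S=O(1)$, and (a) gives $\|x_{-a}\|^2\le e^2S$. ∎

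**Proof of Theorem 5.** Put $z=x^P+\gamma'\mathbf 1$. Some coordinate of $z$ is nonnegative, so (5) and $\gamma'<\gamma$ give $F(\tilde z)<0$. Since $F(z)\ge0$, the set $B=\{o:z_o<-1\}$ is nonempty. Its size $k$ is at most $m-1$.

For small $\eta>0$, set
$$y^*=\frac{\tilde z}{1-\eta},\qquad y^o=\frac{k(z_o+1)}{\eta}\mathbf 1_o\quad(o\in B).$$
Then $z=(1-\eta)y^*+\frac\eta k\sum_{o\in B}y^o$, so the corresponding agents pool to $P$.

Each $P_{y^o}$ is an atom by Proposition 3. The profile of $P_{\tilde z}$ exceeds $-1$ in every coordinate, so $P_{y^*}$ is also an atom for small $\eta$. Finally, $F$ is negative at all $k+1$ vectors. Their profiles exceed them by positive constants, and (2) gives total gain greater than $\gamma'$. ∎

## Appendix D: Complete Hierarchies

Fix an internal node $P$ of a complete hierarchy. Descend from $P$ by choosing children according to their pooling weights. Let $Y$ be the profile of the leaf reached, and put $z=\mathbb EY$. Iterating (2) gives
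$$P=P_z,\qquad F(Y)=0,\qquad F(z)\ge0.\tag{7}$$
The vector $Y$ is not constant, because children differ from their parents.

**Lemma 9 (Severity controls the pool).** If all leaves below $P$ have severity at most $K\ge2$, then $\|\tilde z\|=O(\sqrt K)$, with an absolute constant.

*Proof.* Let $\pi$ be the probability that $Y$ has a coordinate below $-2$. Strict convexity and (7) imply $\pi>0$.

Let $\phi_0$ agree with $\phi$ on $[-2,\infty)$ and continue along its tangent line below $-2$. Then $\phi_0$ is convex, and $0\le\phi_0(s)-\phi(s)\le(s+2)^-$, where $u^-=\max(-u,0)$. Using $\phi_0''\ge1/e$ on $[-1,\infty)$, and then Proposition 4(a) and (7), we get
$$\tfrac1{2e}\mathbb E\|\tilde Y-\tilde z\|^2\le\sum_o\bigl(\mathbb E\phi_0(Y_o)-\phi_0(z_o)\bigr)\le K\pi .$$
Hence some value of $Y$ with a coordinate below $-2$ satisfies $\|\tilde Y-\tilde z\|^2\le2eK$. For that value, $\|\tilde Y\|=O(1)$ by Proposition 4(c). ∎

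### D.1 Selecting an Extremal Leaf

Suppose some leaf has severity at least $10$. Among all such leaves, choose $Q$ of least entropy. Let $x$ be its profile and $L=-x_a$ its severity.

By Proposition 4(b), any leaf of severity $T\ge10$ satisfies $g(-T)\ge\frac12g(-L)>g(-L-1)$. Since $g$ increases on $(-\infty,0]$, **every leaf has severity at most $L+1$**.

We will derive a contradiction for sufficiently large $L$. All asymptotic notation below refers to $L\to\infty$, uniformly in $m$ and in the hierarchy. The letter $C$ denotes absolute constants.

Take $P$ to be the parent of $Q$, with $Y$ and $z$ as above, and define $D$ and $\ell$ at $x$. Put
$$\varepsilon=Le^{-L},\qquad\delta=L\varepsilon,$$
$$\sigma=Y_a+L,\qquad v=Y_{-a}-x_{-a},\qquad\tau=\mathbb E\sigma,\qquad h=\mathbb Ev .$$
Then $\sigma\ge-1$, $\|x_{-a}\|\le3\delta$ and $\sum_{i\ne a}\phi(x_i)=\varepsilon$. The condition $\Delta_Q(P)\ge0$ reads
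$$\sum_ox_oe^{z_o}\ge0.\tag{8}$$

Partition the values of $Y$ into three events:

- $\mathsf A$: $Y_a<-L/3$.
- $\mathsf V$: $Y_i<-L/3$ for some $i\ne a$.
- $\mathsf S$: every coordinate is at least $-L/3$.

They are disjoint by Proposition 4(a). On $\mathsf A\cup\mathsf V$, Proposition 4(b) shows that the coordinates other than the smallest have norm at most $e^{-L/4}$, and that $|\phi(Y_o)|\le e^{-L/4}$ for all $o$.

Finally, define $J_o=\mathbb E\phi(Y_o)-\phi(z_o)=\mathbb E\psi_{z_o}(Y_o-z_o)$. By (7), $\sum_oJ_o\le0$.

### D.2 The Parent Is Nearly Indifferent Away from $a$

**Lemma 10 (Localization).** We have $-1\le\tau\le C\log L$, $\|z_{-a}\|=o(1)$ and $\Pr(\mathsf A)=1-o(1)$.

*Proof.* Since $s\le\phi(s)$, we have $\sum_{i\ne a}x_i\le\varepsilon$. Thus (8) gives
$$e^\tau\le1+3L\,\|e^{z_{-a}}-\mathbf 1\|.\tag{9}$$
Lemma 9 bounds this norm by $e^{O(\sqrt L)}$, so $\tau=O(\sqrt L)$.

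Write $p=\Pr(\mathsf S)$. Considering $\sigma+1$ on each event gives
$$\tau+1\ge L\Pr(\mathsf V)+\tfrac23Lp .$$
In particular, $\Pr(\mathsf A)=1-o(1)$. By Proposition 4(a),
$$\sum_{i\ne a}\mathbb E(Y_i+2)^-\le L\Pr(\mathsf V)+\tfrac13Lp\le\tau+1-\tfrac13Lp.\tag{10}$$

Let $B=\{i\ne a:z_i<-1\}$, $k=|B|$ and $I=\mathcal O\setminus(B\cup\{a\})$. For $i\ne a$ we have $z_i\ge-o(1)-\mathbb E(Y_i+2)^-$. Each $i\in B$ therefore contributes at least $1/2$ to (10), so $k\le2(\tau+1)$.

For $o\in B\cup\{a\}$, we have $z_o<0$ and hence $J_o\ge|\phi(z_o)|-p-1/L$. For the other coordinates, apply (3) and retain only the event $\mathsf A$:
$$\sum_{i\in I}J_i\ge\tfrac1{2e}\Pr(\mathsf A)\bigl(\tfrac12\|z_I\|^2-e^{-L/2}\bigr).$$
Since $\sum_oJ_o\le0$,
$$\|z_I\|^2+\sum_{i\in B}|\phi(z_i)|\le C(k+1)(p+1/L)\le C(\tau+2)^2/L.\tag{11}$$
The right side is $O(1)$, so (9) improves to
$$e^\tau\le CL\sqrt{k+1}.\tag{12}$$
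Together with $k\le2(\tau+1)$, this gives $\tau\le C\log L$. The right side of (11) is therefore $o(1)$.

It remains to show that $k=0$. Otherwise, let $t=\min_{i\in B}|z_i|>1$. By (11),
$$te^{-t}\le Ck(p+1/L)=o(1),$$
so $t\to\infty$. By (10) and (12),
$$e^{k(t-2)}\le CL\sqrt k\,e^{-Lp/3}.$$
Multiplying these inequalities gives
$$t\,e^{(k-1)(t-2)}\le Ck^{3/2}(Lp+1)e^{-Lp/3}\le Ck^{3/2}.$$
For $t\ge4$ the left side is at least $tk^2$. Thus $t=O(1)$, a contradiction. ∎

### D.3 A Linear Certificate from Indivisibility

**Lemma 11 (Certificate).** There is $\mu\in[0,C\delta]$ such that $\Lambda=\ell+\mu D$ satisfies $\Lambda(y-x)\le0$ for every profile $y$ with $y_a\ge-L/3$.

*Proof.* Let $w$ maximize $\ell(y-x)$ over the compact convex set
$$\{y\in[-2,\infty)^{\mathcal O}:\ F(y)\le0,\ D(y-x)\ge0\}.$$
The point $y^0=x+(L-1)\mathbf 1_a$ satisfies all constraints strictly. The maximum is nonpositive, since otherwise moving $w$ slightly toward $y^0$ would contradict Lemma 8.

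There are therefore $\mu,\nu\ge0$ such that $w$ maximizes
$$\mathcal L(y)=\sum_oe^{x_o}(x_o+\mu)(y_o-x_o)-\nu F(y)$$
on $[-2,\infty)^{\mathcal O}$, and $\mathcal L\le0$ there.

Evaluating at $y^0$ gives $\nu(1/e-\varepsilon)\le\delta$, so $\nu=O(\delta)$. Next evaluate at $y=y^0+\frac14\mathbf 1_i$ for any $i\ne a$. There $F(y)=\phi(1/4)-1/e+o(1)<0$, $\ell(y-x)\ge-2\delta$ and $D(y-x)=\frac14+o(1)$. Hence $\mu=O(\delta)$.

We now locate $w$. Put $\omega(s)=s(e^s-1)$. The constraints give $\sum_ow_o(e^{w_o}-e^{x_o})\le0$, and the term at $a$ is at least $-1/e$. Thus
$$\sum_{i\ne a}\omega(w_i)\le1/e+4\delta\|w_{-a}\|.$$
Since $\omega(s)\ge0.4s^2$ for $s\ge-2$, we obtain $\|w_{-a}\|=O(1)$ and $\sum_{i\ne a}\omega(w_i)\le1/e+o(1)$. The function $\omega$ increases away from zero, and both $\omega(-1)$ and $\omega(0.6)$ exceed $0.49$. So $-1<w_i<0.6$ for $i\ne a$.

Stationarity now gives $e^{x_i}(x_i+\mu)=\nu\phi'(w_i)$. By (3), $w_i$ maximizes the $i$th term of $\mathcal L$ over the whole real line. Hence, for every real $s$, the maximum of $\mathcal L$ over $\{y\in\mathbb R^{\mathcal O}:y_a=s\}$ is attained at $y_{-a}=w_{-a}$ and equals
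$$\Gamma(s)=\rho-e^{-L}(L-\mu)(s+L)-\nu\phi(s),\qquad\rho=\nu\sum_{i\ne a}\bigl(w_i^2e^{w_i}-\phi'(w_i)x_i\bigr).$$
In particular, $\Gamma\le0$ on $[-2,\infty)$.

To bound $\rho$, note that $\sum_{i\ne a}x_i=\varepsilon+O(\delta^2)$ and $\phi'(w_i)=1+O(|w_i|)$. Thus $\sum_{i\ne a}\phi'(w_i)x_i=O(\delta)$. Also $s^2e^s\le\frac43\omega(s)$ for $s\le0.6$, because $s/(1-e^{-s})$ is increasing and is below $4/3$ at $0.6$. It follows that
$$\rho\le\tfrac43\,\nu/e+o(\delta).$$
The inequality $\Gamma(-1)\le0$ gives $\rho+\nu/e\le\delta$. Therefore $\rho\le\frac47\delta+o(\delta)$, and
$$\Gamma(-L/3)=\rho-\tfrac23\delta+o(\delta)<0.$$
Since $\Gamma$ is convex on $[-L/3,-2]$, it is nonpositive on all of $[-L/3,\infty)$. Finally, $\mathcal L(y)=\Lambda(y-x)$ whenever $y$ is a profile. ∎

### D.4 Leaves That Veto the Same Outcome

The certificate covers the leaves outside $\mathsf A$. Our choice of $Q$ will cover the rest. Let
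$$\mathsf A_0=\{\sigma\le1\}\subseteq\mathsf A,\qquad N=\bigl(\mathbb E[\|v\|^2;\mathsf A_0]\bigr)^{1/2}.$$

**Lemma 12 (Separation).** We have $\Lambda(z-x)\le-N^2/4$ and $\mathbb E|\sigma|\le|\tau|+24LN$.

*Proof.* Put $d=Y-x$ and $u=\sum_{i\ne a}\phi(x_i)v_i$. Then $\ell(d)=u-\varepsilon\sigma$ and $|u|\le4L\varepsilon\|v\|$. By (3) and (4), $(\ell+D)(d)\le-\psi_{-L}(\sigma)$. Since $\Lambda=(1-\mu)\ell+\mu(\ell+D)$,
$$\Lambda(d)\le(1-\mu)(u-\varepsilon\sigma)-\mu\psi_{-L}(\sigma).\tag{13}$$

On $\mathsf A\setminus\mathsf A_0$ we have $\|v\|\le2e^{-L/4}$ and $\sigma>1$, so $u-\varepsilon\sigma\le-\varepsilon/2$. Also $-\psi_{-L}(\sigma)\le-\phi(Y_a)\le e^{-L/4}$. As $\mu e^{-L/4}=o(\varepsilon)$, (13) gives $\Lambda(d)\le0$.

On $\mathsf A_0$ we have $|\sigma|\le1$ and $\psi_{-L}(\sigma)=O(\varepsilon\sigma^2)$. Proposition 4(b) gives $\|v\|\le12\delta$. Such a leaf has severity at least $10$, so its entropy is at least $H(Q)$. Expand (6), using $g'=-\phi$ and $g''(0)=-1$, to obtain
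$$u+\tfrac13\|v\|^2\le g(-L+\sigma)-g(-L)=\varepsilon\sigma+O(\varepsilon\sigma^2).\tag{14}$$
On $[-L-1,-L]$ we have $g'\ge\varepsilon/e$. If $\sigma<0$, the inequality in (14) thus gives $-4L\varepsilon\|v\|\le\varepsilon\sigma/e$. In every case,
$$\sigma\ge-12L\|v\|\quad\text{on }\mathsf A_0.\tag{15}$$
There are now two possibilities on $\mathsf A_0$.

- If $\sigma\le12L\|v\|$, then $\varepsilon\sigma^2\le o(1)\|v\|^2$. Equations (13) and (14) give $\Lambda(d)\le-\|v\|^2/4$.
- If $\sigma>12L\|v\|$, then $u\le\varepsilon\sigma/3$. Equation (13) gives $\Lambda(d)\le-\varepsilon\sigma/2\le-6\delta\|v\|\le-\|v\|^2/2$.

Taking expectations, with Lemma 11 outside $\mathsf A$, proves the first claim. The second follows from $\mathbb E|\sigma|=\tau+2\mathbb E\sigma^-$, (15) and Cauchy–Schwarz. ∎

**Lemma 13 (Displacement of the parent).** We have $\|h\|\le C(|\tau|/L+N)$.

*Proof.* Put $b=\mathbb E|\sigma|/L$. Outside $\mathsf A$ we have $\sigma\ge2L/3$, so $\Pr(\mathsf A^c)\le3b/2$.

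Lemma 10 gives $z_a\le-L/2$. Consequently, for every real $s$,
$$\phi(z_a)-\phi(s)\le6|s-z_a|/L.$$
For $s\le-L/3$, this holds because $|\phi'|\le1/L$ there. For larger $s$, the left side is at most $1/e$ and the right side is at least $1$. Taking expectations gives
$$\sum_{i\ne a}J_i\le-J_a\le12b.\tag{16}$$

For $|s|\le1/2$, we have $\min(t^2,|t|)\le C\psi_s(t)$ for all real $t$. This follows from (3) when $t\ge-1/2$, and from $\psi_s'(t)\le-1/(2e)$ when $t<-1/2$. Every vector $r$ satisfies $\|r\|\le1+\sum_i\min(r_i^2,|r_i|)$. Since $\|z_{-a}\|=o(1)$, these facts and (16) give
$$\mathbb E\bigl[\|Y_{-a}-z_{-a}\|;\mathsf A^c\bigr]\le\Pr(\mathsf A^c)+C\sum_{i\ne a}J_i\le Cb .$$

On $\mathsf A\setminus\mathsf A_0$ we have $\|v\|\le|\sigma|/L$, so $\mathbb E[\|v\|;\mathsf A]\le N+b$. Finally,
$$\Pr(\mathsf A)\,h=\mathbb E[v;\mathsf A]+\mathbb E[Y_{-a}-z_{-a};\mathsf A^c].$$
Thus $\|h\|\le C(N+b)$, and Lemma 12 completes the proof. ∎

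### D.5 Proof of Theorem 6

*(a)* Put $d=z-x$. Its coordinate at $a$ is $\tau\ge-1$, and its other coordinates form $h$, with $\|h\|=o(1)$.

Inequality (8) says $\sum_o\phi(x_o)e^{d_o}\ge0$. Since $\sum_o\phi(x_o)=0$, it gives
$$\ell(d)\ge\varepsilon(e^\tau-1-\tau)-C\delta\|h\|^2\ge\tfrac13\varepsilon\tau^2-C\delta\|h\|^2 .$$
Both $x_a$ and $z_a$ lie below $-2$, so $\psi_{-L}(\tau)\le0$. By (4) and (7),
$$(\ell+D)(d)\ge-C\|h\|^2.$$
Combine these inequalities with weights $1-\mu$ and $\mu=O(\delta)$:
$$\Lambda(d)\ge\tfrac14\varepsilon\tau^2-C\delta\|h\|^2 .$$
Lemmas 12 and 13, together with $\delta=L\varepsilon$, now yield
$$\varepsilon\tau^2+N^2\le C\delta\|h\|^2\le\frac CL\,\varepsilon\tau^2+C\delta N^2 .$$
For large $L$, this forces $\tau=N=0$, and then $h=0$. Hence $P=Q$, contrary to Definition 2. So $L$ is bounded by an absolute constant, and so is the severity of every leaf.

*(b)* Take $L_0\ge10$ and apply Lemma 9 at the root. Since $z\ge-L_0$, we have $\|z\|\le L_0\|\tilde z\|\le R_0$ for an absolute constant $R_0$. This proves the first bound, because $P=P_z$. For the second,
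$$\mathrm{KL}(P\|U)\le\chi^2(P\|U)=\frac{\operatorname{Var}_U(e^z)}{(\mathbb E_U[e^z])^2}\le\frac{e^{2R_0}}m\|e^z-\mathbf 1\|^2\le\frac{e^{4R_0}R_0^2}{m}.\qquad∎$$

## Appendix E: Prevalence of Bottomless Agents

**Proof of Corollary 7.**

*(a)* Take $c=e^{-2-2R_0}$. Since $H(P)\le\log m$, two profile coordinates lie below $-2$, so $P$ is composite by Proposition 4(a). Some outcome has probability at least $1/m$, so two logits differ by more than $2R_0$. Theorem 6 applies.

*(b)* By Proposition 4(a), every atom has $e^H=\sum_oe^{x_o}\ge(m-1)e^{-2}>me^{-3}$. Thus $P$ is composite. Also $\mathrm{KL}(P\|U)\ge3$, which exceeds $C_0/m$ for large $m$.

*(c)* Generate a uniform point of the simplex by normalizing $m$ independent exponential variables of mean one. By Chernoff bounds, with probability $1-e^{-\Omega(m)}$ their sum exceeds $m/2$ and at least two of them lie below $c/2$. Part (a) then applies. ∎
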